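\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\Real}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Sv}{\mathcal S}
\newcommand{\Risk}{\mathcal R}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Minimax Rate of Nested Simulation for Value-at-Risk\\ over General Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the value-at-risk of a conditional expectation can be estimated from $\Gamma$ simulation runs when the conditional expectation lies in a given function class. Let $\delta_\Gamma$ be the critical radius of the class and let $r\ge1$ be the smoothness of the loss distribution function. We construct a sequential procedure, based on least squares estimation (LSE) on sieves, whose error is $O(\Gamma^{-1/2}\log(e+\Gamma\delta_\Gamma^{2r}))$ for every bounded class. We prove a matching lower bound for every convex class augmented by a known additive term. If the loss has a Lipschitz density, the square-root rate is therefore attained, with no logarithm, on every bounded uniform Donsker class. If the density is only bounded above and below, the price is the logarithm of the effective dimension. The exact rates are then $\Gamma^{-1/2}\log\Gamma$ for Sobolev balls and $\Gamma^{-1/2}\log\log\Gamma$ for the Gaussian kernel.
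\end{abstract}

\section{Introduction}\label{sec:intro}

The loss of a portfolio at a future date is a conditional expectation $f(X)=\E[Y\mid X]$, where the scenario $X$ collects the risk factors. Its value-at-risk (VaR) at level $\tau\in(0,1)$ is
\begin{equation}\label{eq:goal}
\theta=\inf\{z:F(z)\ge\tau\},\qquad F(z)=\pr(f(X)\le z).
\end{equation}
When $f$ has no closed form, $\theta$ is estimated by nested simulation: one draws outer scenarios and then inner samples of $Y$ at those scenarios. With a budget of $\Gamma$ samples, the standard estimator has error of order $\Gamma^{-1/3}$ \cite{GJ}. If $f$ could be evaluated exactly, the error would be of order $\Gamma^{-1/2}$.

One way to narrow this gap is to assume that $f$ belongs to a class $\F$ and to share information between scenarios by regression. Wang, Wang and Zhang \cite{WWZ} did so for Sobolev classes. Liu, Ding, Wang and Zou \cite{LDWZ} treated LSE on a general sieve and asked when the rate $\Gamma^{-1/2}$ is attainable. For VaR, none of their bounds reaches it. They obtain $\Gamma^{-1/2}(\log\Gamma)^{(d+1)/2}$ for the Gaussian kernel in dimension $d$, and a polynomially slower rate for neural networks. Their analysis needs an interpolation inequality between the $L_2$ and $L_\infty$ norms, and they question whether entropy can describe the difficulty of VaR.

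We answer this question for procedures that may allocate samples sequentially. Let $\delta_\Gamma$ be the radius at which the complexity of $\F$ equals $\Gamma\delta^2$. We measure complexity by the fat-shattering dimension, the combinatorial form of uniform entropy. Let $r$ be the H\"older smoothness of $F$ near $\theta$. We show that the minimax error is of order
\begin{equation}\label{eq:law}
\Gamma^{-1/2}\log\bigl(e+\Gamma\delta_\Gamma^{2r}\bigr).
\end{equation}
The upper bound holds for every bounded class and every law of $X$. The lower bound holds for every convex class, provided the loss may also contain a known additive term. The constants do not depend on the class. For the usual smoothness classes we also prove lower bounds without the additive term, and with a density of $X$ bounded above and below. Table~\ref{tab} lists some consequences.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
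\toprule
Class & Bounded density ($r=1$) & Lipschitz density ($r=2$)\\
\midrule
Convex, dimension $D$, with additive term & $\log(e+D)$ & $1$\\
Gaussian kernel & $\log\log\Gamma$ & $1$\\
Sobolev or H\"older, $s>d/2$ & $\log\Gamma$ & $1$\\
H\"older, $s<(d-1)/2$ & $\log\Gamma$ & $\log\Gamma$\\
\bottomrule
\end{tabular}
\caption{Exact order of $\sqrt\Gamma$ times the minimax error, for large $\Gamma$. The columns refer to the density of the loss. In the last three rows the domain is $[0,1]^d$ with $d\ge2$.}\label{tab}
\end{table}

\subsection{Related Literature}

Regression and kernel smoothing for nested simulation were analysed in \cite{BDM15,HJL}, before the work of \cite{WWZ,LDWZ}. These papers give every scenario the same number of inner samples. Surrogates are used to guide sequential sampling in \cite{LS,RL}, and as control variates in \cite{BCLY,EMRD}. Methods that use known likelihood ratios inside the simulator \cite{ZFLW} have more information than our model provides.

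A second line of work assumes no structure on $f$. Broadie, Du and Moallemi \cite{BDM11} concentrate inner samples near the threshold. Giles and Haji-Ali \cite{GH} combine this with multilevel Monte Carlo and reach accuracy $\epsilon$ for a loss probability at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$. This corresponds to error $\Gamma^{-1/2}\log\Gamma$. They treat VaR by root finding; see also \cite{HST}. Cr\'epey et al.\ \cite{CFLS} prove the cost bound $O(\epsilon^{-2}\log^{5/2}(1/\epsilon))$ for VaR, and Xu and Wang \cite{XW} obtain $O(\epsilon^{-2}\log^2(1/\epsilon))$ for loss probabilities by preintegration. Formula \eqref{eq:law} says how much of the logarithm a function class can remove.

Lower bounds for sequential sampling without a function class appear in \cite{LV,WBHJT,Ng}. The closest work in technique is that of Nguyen \cite{Ng} on convex penalties, which in turn credits two preprints of Dewasurendra. It decomposes the target into dyadic shells, and combines the unbiased estimator of Blanchet and Glynn \cite{BG} with pilot tests and random continuation. Our Lemma~\ref{lem:unbiased} is a variant of that construction. Following \cite{LV}, it also bounds the information in a multiscale perturbation by the expected number of visits, as our Lemma~\ref{lem:kl} does for a different perturbation. Refitting on a shrinking region of uncertainty is standard in active learning \cite{Mi,HY}, and smoothing the indicator in multilevel methods goes back to \cite{GNR}. Our contribution is the exact dependence on the function class, in both the upper and the lower bound.

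\subsection{Notation and Organization}

We write $\|\cdot\|_Q$ for the $L_2(Q)$ norm, $H(u,\F,\|\cdot\|)$ for the logarithm of the $u$-covering number, and $\triangle$ for symmetric difference. The positive constants $c,C$ may change from line to line. Outside the examples they depend only on the numerical parameters in the assumptions, on $\tau$, and on the moment order $p$. The relation $a\asymp a'$ means $ca'\le a\le Ca'$.

Section~\ref{sec:problem} defines the sampling model. Section~\ref{sec:lse} introduces the sequential LSE, and Section~\ref{sec:asymptotic} states the minimax theorems. Section~\ref{sec:examples} treats kernel classes and neural networks, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:background} states the results that we quote.

\section{Problem Formulation}\label{sec:problem}

The scenario $X$ takes values in a measurable space $\Omega$ and has an unknown law $P$. A \emph{procedure with budget $\Gamma$} performs at most $\Gamma$ operations, each of one of two kinds:
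\begin{enumerate}
\item draw a new scenario from $P$;
\item draw a new inner sample from the law of $Y$ given $X=x$, at a scenario $x$ already drawn.
\end{enumerate}
Each choice may depend on everything observed so far and on auxiliary randomness. The procedure then reports an estimate $\hat\theta$. The budget must be respected on every run. As in \cite{WWZ,LDWZ}, we count simulation effort and do not count the arithmetic needed for fitting.

The \emph{equal allocation} of those papers, with $n$ scenarios and $m$ inner samples at each, is the special case that uses $n+nm\le2nm$ operations fixed in advance.

\section{Sequential LSE on Sieve}\label{sec:lse}

\begin{assumption}\label{as:class}
The function $f$ belongs to a known class $\F$ of measurable functions bounded in absolute value by $b\ge1$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is $\sigma>0$ such that $\E[e^{t(Y-f(x))}\mid X=x]\le e^{\sigma^2t^2/2}$ for all $x\in\Omega$ and $t\in\Real$.
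\end{assumption}

\begin{definition}
Points $x_1,\dots,x_D$ are \emph{$t$-shattered} by $\F$ if there are levels $\rho_1,\dots,\rho_D$ such that, for each $\omega\in\{-1,1\}^D$, some $g\in\F$ satisfies $\omega_j(g(x_j)-\rho_j)\ge t$ for all $j$. The \emph{fat-shattering dimension} $v(t)=v_\F(t)$ is the supremum of such $D$. For real $N>0$, put
\[
\delta_N=\inf\{\delta>0:v(\delta)\le N\delta^2\},\qquad \Lambda_N=\log\bigl(e+N\delta_N^{2r}\bigr),
\]
where $r\ge1$ is fixed in Assumption~\ref{as:cdf} below. We call $\delta_N$ the \emph{critical radius} and $N\delta_N^2$ the \emph{effective dimension}.
\end{definition}

Up to constants and rescaling of $t$, the function $v(t)$ is bounded by the uniform entropy $\sup_QH(t,\F,\|\cdot\|_Q)$, and the converse holds up to a factor $\log(1/t)$ \cite{MV,RV}. Thus $\delta_N$ plays the role of the usual regression rate. Since $v$ is nonincreasing and vanishes beyond $b$, we have $\delta_N\le b$ and $\delta_{N'}\le\delta_N\sqrt{N/N'}$ for $N'\le N$. Hence
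\begin{equation}\label{eq:scaling}
\Lambda_{N'}\le\Lambda_N+(r-1)\log(N/N')\qquad(N'\le N).
\end{equation}

We use LSE to estimate the set $\{f\le z\}$. Let $Q$ be a known distribution on finitely many scenarios already drawn, so that sampling from $Q$ is free. Fix $z\in[-b,b]$, $\epsilon\in(0,1]$ and $\delta\in[\epsilon,2b]$. Suppose that, for some $M_1\ge1$,
\begin{equation}\label{eq:local}
v(\delta)\le\delta^2/\epsilon^2,\qquad Q(|f-z|\le t)\le M_1t\quad\text{for all }t\ge\epsilon .
\end{equation}
Let $c_*\le1$ be the absolute constant in \eqref{eq:mv}, and let $q_0\in(0,1)$ be a constant, depending only on $\sigma$, that is chosen in the proof. Put
\[
q_k=q_02^{-6k/5},\qquad t_k=\frac{2^k\delta}{c_*\sqrt{q_0}},\qquad K=\min\{k\ge0:t_k\ge1\}.
\]
Start with $A_K=\operatorname{supp}Q$ and $\hat\Omega=\emptyset$. For $k=K,K-1,\dots,0$, as long as $A_k$ is nonempty, do the following.
\begin{enumerate}
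\item Put $Q_k=Q(\cdot\mid A_k)$. Let the sieve $\Sv_k$ be a maximal $\sqrt{q_k}$-separated subset, in $L_2(Q_k)$, of $\{\tanh((g-z)/t_k):g\in\F\}$.
\item Select $n_k=\lceil(1+\log|\Sv_k|)/q_k\rceil$ independent points $x_i$ from $Q_k$. At each, let $\bar y_i$ be the mean of $m_k=\lceil t_k^{-2}q_k^{-1/2}\rceil$ new inner samples. Compute
\[
\hat g_k\in\operatorname*{arg\,min}_{g\in\Sv_k}\sum_{i=1}^{n_k}\Bigl(g(x_i)-\tanh\frac{\bar y_i-z}{t_k}\Bigr)^2 .
\]
\item Add $A_k\cap\{\hat g_k<-1/4\}$ to $\hat\Omega$, and set $A_{k-1}=A_k\cap\{|\hat g_k|\le1/4\}$.
\end{enumerate}
We make the usual convention that the sieves can be selected measurably. A greedy selection does this whenever $\F$ has a countable subclass that is dense on every finite set.

\begin{theorem}\label{thm:lse}
Under Assumptions~\ref{as:class}--\ref{as:noise} and \eqref{eq:local}, this construction uses at most $C\epsilon^{-2}$ inner samples, and
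\[
\E\,Q\bigl(\hat\Omega\,\triangle\,\{f\le z\}\bigr)\le CM_1\delta .
\]
\end{theorem}

The transformation by $\tanh$ discards the values of $f$ far from $z$. This keeps a factor $\log(1/\delta)$ out of the size of the last sieves. Refitting on $A_k$ takes the place of an $L_\infty$ error bound, so no interpolation inequality is needed.

\section{Asymptotic Analysis}\label{sec:asymptotic}

\begin{assumption}\label{as:cdf}
There are known constants $M,\mu,t_*>0$ and $r\ge1$ such that $F$ is $M$-Lipschitz on $\Real$ and, with $k=\lceil r\rceil-1$,
\[
F(z')-F(z)\ge\mu(z'-z),\qquad |F^{(k)}(z')-F^{(k)}(z)|\le M(z'-z)^{r-k}
\]
for all $z<z'$ in $[\theta-t_*,\theta+t_*]$.
\end{assumption}

For $r=1$ this is a local form of Assumption~5 of \cite{LDWZ} with both exponents equal to one. For $r=2$ it asks that the loss density be Lipschitz near $\theta$. A differentiable density is already assumed in the classical analysis \cite{GJ}.

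Fix $1\le p<\infty$ and define the minimax error
\[
\Risk_\Gamma(\F)=\inf_{\hat\theta}\ \sup\ \bigl(\E|\hat\theta-\theta|^p\bigr)^{1/p}.
\]
The infimum is over procedures with budget $\Gamma$. The supremum is over all laws of $(X,Y)$ satisfying Assumptions~\ref{as:class}--\ref{as:cdf}.

\begin{theorem}\label{thm:upper}
For every class $\F$ bounded by $b$ and every $\Gamma\ge1$,
\[
\Risk_\Gamma(\F)\le C\,\Gamma^{-1/2}\log\bigl(e+\Gamma\delta_\Gamma^{2r}\bigr),
\]
where $C$ depends only on $b,\sigma,M,\mu,t_*,r$ and $p$. A single procedure attains the bound for all $p$.
\end{theorem}

The procedure estimates $F(z)$ by $Q(\hat\Omega)$ plus unbiased corrections, one for each dyadic distance $t$ between $f(x)$ and $z$, and then solves $F(z)=\tau$. The form of the rate can be seen from these corrections. Scenarios at distance about $t$ have mass $O(t)$, and each needs about $t^{-2}$ inner samples. Every dyadic scale therefore contributes about $\Gamma^{-1/2}$ to the error. Smoothness of $F$ removes the scales below $\Gamma^{-1/(2r)}$. By Theorem~\ref{thm:lse}, the contributions of the scales above $\delta_\Gamma$ decay geometrically. The logarithm counts the scales in between.

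Our next theorem shows that this count cannot be reduced. For a class $\G$ of functions from a space $\mathcal X$ to $[-1,1]$, put
\[
\G^+=\{(x,u)\mapsto u+g(x):g\in\G\}\qquad\text{on }\Omega=\mathcal X\times[-2,2].
\]
Here $u$ is a part of the loss that can be valued exactly. Some such term is needed in a statement about all convex classes: a class on a finite domain, for instance, cannot satisfy Assumption~\ref{as:cdf}. Two points with the same $x$ are never shattered, so $\G^+$ and $\G$ have the same $v$ and the same $\delta_\Gamma$.

In all lower bounds we use the normalization
\begin{equation}\label{eq:norm}
M\ge2,\qquad \mu\le1/3,\qquad t_*\le\tau_0:=\min(\tau,1-\tau)/5 .
\end{equation}
It ensures that a uniform law on an interval of unit length satisfies Assumption~\ref{as:cdf} with room to spare.

\begin{theorem}\label{thm:lower}
For every nonempty convex class $\G$ bounded by $1$ and every $\Gamma\ge1$,
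\[
\Risk_\Gamma(\G^+)\ge c\,\Gamma^{-1/2}\log\bigl(e+\Gamma\delta_\Gamma^{2r}\bigr),
\]
where $c$ depends only on $\sigma,\tau$ and $r$. The bound holds already for Gaussian noise of variance $\sigma^2$.
\end{theorem}

Together the two theorems characterize the square-root rate.

\begin{corollary}\label{cor}
Let $\G$ be nonempty, convex and bounded by $1$.
\begin{enumerate}
\item[(i)] $\Risk_\Gamma(\G^+)=O(\Gamma^{-1/2})$ if and only if $v_\G(t)=O(t^{-2(r-1)})$ as $t\to0$.
\item[(ii)] For $r=1$, this holds if and only if $\G$ is finite-dimensional.
\end{enumerate}
For $r\ge2$, every bounded uniform Donsker class $\F$, convex or not, has $\Risk_\Gamma(\F)=O(\Gamma^{-1/2})$.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Sobolev, H\"older and Gaussian Kernel Classes}

Let $\Omega=[0,1]^d$ with $d\ge2$. No additive term is used in this section. Each class is a ball about the origin, with a fixed and sufficiently large radius.

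\begin{theorem}\label{thm:examples}
The following hold as $\Gamma\to\infty$.
\begin{enumerate}
\item[(a)] Let $\F$ be a ball of the H\"older space $C^s$, $s>0$, or of the Sobolev space $H^s$, $s>d/2$. Then
\[
\Risk_\Gamma(\F)\asymp
\begin{cases}
\Gamma^{-1/2},&2(r-1)s\ge d,\\
\Gamma^{-1/2}\log\Gamma,&2(r-1)s<d-1.
\end{cases}
\]
\item[(b)] Let $\F$ be a ball of the reproducing kernel Hilbert space of $\exp(-\vartheta\|x-x'\|^2)$, $\vartheta>0$. Then
\[
\Risk_\Gamma(\F)\asymp
\begin{cases}
\Gamma^{-1/2},&r>1,\\
\Gamma^{-1/2}\log\log\Gamma,&r=1.
\end{cases}
\]
\end{enumerate}
The rates are the same if $P$ is required to have a density between $\tau_0$ and $8$. The logarithmic lower bounds hold even if $P$ is known and inner samples may be taken anywhere in the cube.
\end{theorem}

In particular, under the design, noise and margin conditions of \cite{LDWZ}, no procedure attains $\Gamma^{-1/2}$ for these classes. A Lipschitz loss density restores that rate for the Gaussian kernel and for all $s>d/2$.

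\begin{remark}
Equal allocation is polynomially slower in case (a). Let $X$ be uniform, $q=\max(s,r)$ and $h=\Gamma^{-1/(2q+1)}$. Let $\beta$ be smooth and supported in $[-\tau_0,\tau_0]$, with $\beta(0)=1$. For small $c$, both $x_1-\tau$ and $x_1-\tau+ch^q\beta((x_1-\tau)/h)$ satisfy our assumptions, and their quantiles differ by $ch^q$. With Gaussian noise and $nm\le\Gamma$, the Kullback--Leibler divergence between the two experiments is at most $Cc^2\Gamma h^{2q+1}=Cc^2$. The two-point method gives an error of order at least $\Gamma^{-q/(2q+1)}$.
\end{remark}

\subsection{Neural Networks}

The proof of Theorem~\ref{thm:lse} uses only the size and the approximation error of the sieves. Suppose a finite set $\mathcal N$ approximates each member of $\F$ uniformly within $\delta$, and $\log|\mathcal N|\le\delta^2/\epsilon^2$. Since $\delta/t_k\le\sqrt{q_k}$, we may then take $\Sv_k=\{\tanh((g-z)/t_k):g\in\mathcal N\}$.

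For a H\"older ball there is such an approximating set of sparse ReLU networks with $\log|\mathcal N|=O(\delta^{-d/s}\log^3(1/\delta))$ \cite[Theorem 5 and Lemma 5]{SH}. If $2(r-1)s>d$, the choice $\delta=\epsilon^{1/r}$ meets the size condition for all small $\epsilon$. The proof of Theorem~\ref{thm:upper}, with this $\delta$ and a smaller $\epsilon_0$, then gives error $O(\Gamma^{-1/2})$. So for $r=2$ and $s>d/2$, our procedure attains the square-root rate for VaR with exact least squares over ReLU sieves.

\section{Conclusion}\label{sec:conclusion}

The minimax error of sequential nested simulation for VaR depends on a convex function class, with an additive term, only through its critical radius. Formula \eqref{eq:law} gives that error up to constants, and it identifies the classes on which the square-root rate is attainable.

Several questions remain. Our procedure needs to know the class and the constants in the assumptions, and its sieves can be too large to search exhaustively. We make no claim about its practical speed. Theorem~\ref{thm:examples} leaves open the range $d-1\le2(r-1)s<d$ for smoothness classes without an additive term. We have not treated unbounded losses, or loss densities that vanish or are unbounded at the quantile.

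\appendix
\section{Proofs of the Main Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:lse}}

We start with the classical oracle inequality for a finite sieve.

\begin{lemma}\label{lem:finite}
Let $(X_i,Z_i)$, $i\le n$, be i.i.d.\ with $X_i\sim Q$ and $|Z_i|\le1$, and put $\tilde g(x)=\E[Z_1\mid X_1=x]$. The LSE $\hat g$ on a finite set $\Sv$ of functions bounded by $1$ satisfies
\[
\E\|\hat g-\tilde g\|_Q^2\le2\min_{g\in\Sv}\|g-\tilde g\|_Q^2+64\,n^{-1}\log|\Sv| .
\]
\end{lemma}

\begin{proof}
Let $\ell_g=(g(X)-Z)^2-(\tilde g(X)-Z)^2$, with sample mean $\bar\ell_g$, and let $d_g=\|g-\tilde g\|_Q^2$. Then $|\ell_g|\le4$, $\E\ell_g=d_g$ and $\E\ell_g^2\le16d_g$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{-\ell_g/32}\le e^{-d_g/64}$. Thus $\E\exp\{n(d_g/2-\bar\ell_g)/32\}\le1$. By Jensen's inequality, $\E\max_g(d_g/2-\bar\ell_g)\le32n^{-1}\log|\Sv|$. It remains to use $\bar\ell_{\hat g}\le\bar\ell_g$ for every $g\in\Sv$.
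\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lse}]
Subtract $z$ from all functions and observations, so that $z=0$.

\emph{Cost.} Since $\tanh$ is increasing and $1$-Lipschitz, a set that is $u$-shattered by $\{\tanh(g/t_k):g\in\F\}$ is $ut_k$-shattered by $\F$. We have $c_*\sqrt{q_k}\,t_k=2^{2k/5}\delta\ge\delta$. So \eqref{eq:mv} and \eqref{eq:local} give $1+\log|\Sv_k|\le C(k+1)\delta^2/\epsilon^2$. Also $t_k\le C$, and hence $m_k\le Ct_k^{-2}q_k^{-1/2}$. Therefore
\[
\sum_kn_km_k\le C\,\frac{\delta^2}{\epsilon^2}\sum_k(k+1)t_k^{-2}q_k^{-3/2}\le C\epsilon^{-2}\sum_k(k+1)2^{-k/5}\le C\epsilon^{-2}.
\]

\emph{One stage.} Put $g_k=\tanh(f/t_k)$. Taylor's formula and $|\tanh''|\le1$ show that the conditional mean of $\tanh(\bar y_i/t_k)$ differs from $g_k(x_i)$ by at most $\sigma^2/(2m_kt_k^2)\le\sigma^2\sqrt{q_k}/2$. The sieve contains a function within $\sqrt{q_k}$ of $g_k$. By Lemma~\ref{lem:finite}, conditionally on the earlier stages,
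\[
\E\|\hat g_k-g_k\|_{Q_k}^2\le C_1q_k ,
\]
where $C_1\ge1$ depends only on $\sigma$. Choose $q_0=1/(64C_1)$. Let $B_k=A_k\cap\{|\hat g_k-g_k|>1/4\}$. If $A_k$ is empty, take $B_k$ and all later sets to be empty. Markov's inequality gives
\[
\E Q(B_k)\le\tfrac14\,2^{-6k/5}\,\E Q(A_k).
\]

\emph{All stages.} On $A_{k-1}\setminus B_k$ we have $|g_k|\le1/2$, so $|f|\le t_k$. Hence $\E Q(A_{k-1})\le M_1t_k+\frac14\E Q(A_k)$. Starting from $Q(A_K)=1\le t_K$, downward induction gives $\E Q(A_k)\le4M_1t_k$ for $-1\le k\le K$. A point of $A_k\setminus A_{k-1}$ outside $B_k$ is classified correctly, because $\hat g_k$ and $g_k$ have the same strict sign there. The expected misclassified mass is thus at most
\[
\E Q(A_{-1})+\sum_{k=0}^K\E Q(B_k)\le CM_1\delta\Bigl(1+\sum_{k\ge0}2^{-k/5}\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The next lemma adapts \cite{BG} and \cite[Section 4]{Ng}. Its cost decreases as $f(x)$ moves away from zero.

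\begin{lemma}\label{lem:unbiased}
Fix a scenario $x$ with $|f(x)|\le2b$. Let $0<t\le4b$ and $\kappa\ge1$, and let $\psi\in C^2(\Real)$ satisfy $|\psi|+t^2|\psi''|\le C$. Put $u=1+|f(x)|/t$ and $\Delta=\operatorname{dist}(f(x),\operatorname{supp}\psi)$. Without knowing $f(x)$, one can construct from inner samples at $x$ a random variable $Z$ such that
\[
\E Z=\psi(f(x)),\qquad \E Z^2\le Cu^{3/2}e^{-c\kappa\Delta^2/t^2},\qquad \E[\mathrm{cost}]\le C\kappa t^{-2}u^{-3/2}.
\]
\end{lemma}

\begin{proof}
\emph{Removing the bias.} Let $m=\lceil\kappa/t^2\rceil$, and let $D_0$ be $\psi$ of the mean of $m$ samples. For $k\ge1$, let $\bar y,\bar y'$ be independent means of $2^{k-1}m$ samples each, and put
\[
D_k=\psi\bigl(\tfrac12(\bar y+\bar y')\bigr)-\tfrac12\bigl(\psi(\bar y)+\psi(\bar y')\bigr).
\]
The expectations telescope, so $\sum_{k\ge0}\E D_k=\psi(f(x))$. For $k\ge1$ we have $|D_k|\le Ct^{-2}(\bar y-\bar y')^2$. Hence $\E D_k^4\le C16^{-k}$ for all $k\ge0$. Moreover $D_k=0$ unless one of the means deviates from $f(x)$ by at least $\Delta$, which has probability at most $4e^{-m\Delta^2/(2\sigma^2)}$. By Cauchy--Schwarz, $\E D_k^2\le C4^{-k}e^{-c\kappa\Delta^2/t^2}$.

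Choose $k$ with probability $p_k\propto2^{-3k/2}$ and put $Z_0=D_k/p_k$. Then $\E Z_0=\psi(f(x))$ and $\E Z_0^2\le Ce^{-c\kappa\Delta^2/t^2}$. The expected cost is $\sum_kp_k2^km\le C\kappa t^{-2}$.

\emph{Screening.} Let $J\ge0$ be the least integer with $2^Jt\ge2b$. For $j=J,J-1,\dots,1$, take the mean of $\lceil t^{-2}2^{-3j/2}\rceil$ new samples, and stop if its absolute value exceeds $2^jt$. Let $T$ be the index at which we stop, with $T=0$ if we never do. With probability $2^{-3T/2}$, compute an independent $Z_0$ and return $Z=2^{3T/2}Z_0$. Otherwise return $Z=0$. Then
\[
\E Z=\E Z_0,\qquad \E Z^2=\E[2^{3T/2}]\,\E Z_0^2,\qquad \E[\mathrm{cost}]\le C\kappa t^{-2}\,\E[2^{-3T/2}].
\]
In the last bound the ceilings cost only a constant factor, because $2^Jt\le4b$.

If $2^j\ge2u$, stopping at $j$ requires a deviation of at least $2^{j-1}t$, so $\pr(T=j)\le2\exp(-c2^{j/2})$. This gives $\E2^{3T/2}\le Cu^{3/2}$.

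If $u\ge8$, choose $j$ with $u/8<2^j\le u/4$. Then $|f(x)|\ge2^{j+1}t$, and so $1\le j\le J$. The event $T<j$ requires a deviation of at least $2^jt$ in test $j$, which has probability at most $2e^{-c\sqrt u}$. This gives $\E2^{-3T/2}\le Cu^{-3/2}$. The same bound is trivial for $u<8$.
\end{proof}

Fix a smooth function $\phi$ supported in $[-1,1]$, with $\int\phi=1$ and $\int y^i\phi(y)\,dy=0$ for integers $1\le i<r$. Put $\phi_h(y)=\phi(y/h)/h$ and $\Phi(y)=\int_{-\infty}^y\phi$. Write $F_Q(z)=Q(f\le z)$.

\begin{proposition}\label{prop:cdf}
Suppose Assumptions~\ref{as:class}--\ref{as:noise} and \eqref{eq:local} hold, with $\delta\ge h:=\epsilon^{1/r}$. Put $\lambda=\log(e\delta/h)$. There is an unbiased estimator of $(\phi_h*F_Q)(z)$ with variance at most $C\epsilon^2\lambda^2$ and expected cost at most $C\epsilon^{-2}$. Here $C$ may depend on $M_1$.
\end{proposition}

\begin{proof}
Shift so that $z=0$ and $|f|\le2b$. The target is $\int\Phi(-f/h)\,dQ$. Compute $\hat\Omega$ as in Theorem~\ref{thm:lse}, and let $i(x)=\ind\{x\in\hat\Omega\}$.

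\emph{Decomposition.} Let $h_\ell=2^\ell h$, and let $L$ be the least index with $h_L\ge2b$. Fix a smooth function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi_0(y)=\chi(y/h)$ and $\chi_\ell(y)=\chi(y/h_\ell)-\chi(y/h_{\ell-1})$ for $1\le\ell\le L$. These functions sum to $1$ on $[-2b,2b]$. With $\psi_{\ell,i}(y)=(\Phi(-y/h)-i)\chi_\ell(y)$,
\begin{equation}\label{eq:shells}
\int\Phi(-f/h)\,dQ=Q(\hat\Omega)+\sum_{\ell=0}^L\int\psi_{\ell,i(x)}(f(x))\,Q(dx).
\end{equation}
For $\ell\ge1$ we have $\psi_{\ell,i}(y)=(\ind\{y\le0\}-i)\chi_\ell(y)$. This function is supported in $h_\ell/2\le|y|\le2h_\ell$, on the side of zero where the label $i$ is wrong. For every $\ell$, the function $\psi_{\ell,i}$ satisfies the hypothesis of Lemma~\ref{lem:unbiased} with $t=h_\ell$.

\emph{One replication.} Select $x\sim Q$ and apply Lemma~\ref{lem:unbiased} to $\psi_{\ell,i(x)}$, with $\kappa_\ell=\max(1,\sqrt{h_\ell/\delta})$. Call the result $Z_\ell$, and write $u=1+|f|/h_\ell$. Summing \eqref{eq:local} over dyadic ranges of $u$ gives $\int u^{-3/2}dQ\le Ch_\ell$. So the expected cost of $Z_\ell$ is at most $C\kappa_\ell/h_\ell$.

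We always have $\Delta\ge h_\ell(u-3)_+$. The conditional second moment is therefore at most $Cu^{-3/2}$, and $\E Z_\ell^2\le Ch_\ell$.

If $h_\ell>\delta$, then $\ell\ge1$, and at a correctly classified point $\Delta\ge h_\ell u/2$. At such a point the conditional second moment is at most $C\kappa_\ell^{-2}u^{-3/2}$. The misclassified points have expected mass at most $C\delta$. Thus
\[
\E Z_\ell^2\le C\delta+Ch_\ell\kappa_\ell^{-2}\le C\delta\qquad(h_\ell>\delta).
\]

\emph{Allocation.} Estimate the $\ell$th integral in \eqref{eq:shells} by the mean of $N_\ell$ replications, all independent given $\hat\Omega$, where
\[
N_\ell=\lceil h_\ell/(\lambda\epsilon^2)\rceil\quad(h_\ell\le\delta),\qquad N_\ell=\lceil\delta\kappa_\ell^{1/2}/\epsilon^2\rceil\quad(h_\ell>\delta).
\]
The estimator is unbiased given $\hat\Omega$, so its variance is at most $\sum_\ell\E Z_\ell^2/N_\ell$. There are at most $2\lambda$ levels of the first kind. Each contributes at most $C\lambda\epsilon^2$ to the variance and $C(\epsilon^{-2}/\lambda+1/h_\ell)$ to the cost. A level of the second kind contributes at most $C\epsilon^2\kappa_\ell^{-1/2}$ to the variance and $C\epsilon^{-2}\kappa_\ell^{-1/2}$ to the cost, and these terms decrease geometrically. Since $\sum_\ell1/h_\ell\le2/\epsilon$, both bounds follow.
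\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: root finding.} Draw $N$ scenarios and let $Q$ be their empirical law. By \eqref{eq:dkw}, the event $\|F_Q-F\|_\infty\le2N^{-1/2}$ has probability at least $1-2e^{-8}$. In this step we condition on scenarios for which it holds. The second condition in \eqref{eq:local} then holds with $M_1=2M+4$, for all $z$ and all $\epsilon\ge N^{-1/2}$. The first holds with $\delta=\max(\epsilon^{1/r},2\delta_{1/\epsilon^2})$. For this choice, $\lambda\le C\Lambda_{1/\epsilon^2}$ in Proposition~\ref{prop:cdf}.

We have $\theta\in[-b,b]$ and $F(\theta)=\tau$. Put $\alpha=(\mu/M)\min(1,t_*/(2b))$. By Assumption~\ref{as:cdf} and monotonicity, $(F(z)-\tau)/(z-\theta)\in[\alpha M,M]$ for $z\in[-b,b]\setminus\{\theta\}$. So on $[-b,b]$,
\begin{equation}\label{eq:contract}
\bigl|z-M^{-1}(F(z)-\tau)-\theta\bigr|\le(1-\alpha)|z-\theta|.
\end{equation}
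If $|z-\theta|\le t_*/2$ and $h\le t_*/2$, Taylor's formula gives $|\phi_h*F(z)-F(z)|\le Ch^r$. If $|z-\theta|>t_*/2$, the Lipschitz condition bounds the same difference by $Ch|z-\theta|$. Hence there is a constant $\epsilon_0\in(0,1]$ such that, for $N^{-1/2}\le\epsilon\le\epsilon_0$ and $h=\epsilon^{1/r}$,
\begin{equation}\label{eq:bias}
|\phi_h*F_Q(z)-F(z)|\le C\epsilon+\tfrac12\alpha M|z-\theta|.
\end{equation}

If $N^{-1/2}>\epsilon_0$, return $0$, which has error at most $CN^{-1/2}$. Otherwise put $\varrho=(1-\alpha/4)^{-1}$ and $\epsilon_k=\varrho^kN^{-1/2}$. Let $k_1$ be the largest index with $\epsilon_{k_1}\le\epsilon_0$, and start at $z_{k_1+1}=0$. For $k=k_1,\dots,0$, let $\hat F_k$ be the estimate of Proposition~\ref{prop:cdf} at $z_{k+1}$ with accuracy $\epsilon_k$. Let $z_k$ be the projection of $z_{k+1}-M^{-1}(\hat F_k-\tau)$ onto $[-b,b]$. By \eqref{eq:scaling}, \eqref{eq:contract} and \eqref{eq:bias},
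\[
\E|z_k-\theta|\le(1-\alpha/2)\,\E|z_{k+1}-\theta|+C(k+1)\varrho^kN^{-1/2}\Lambda_N .
\]
Now $(1-\alpha/2)\varrho<1$, and $(1-\alpha/2)^{k_1+1}\le\varrho^{-k_1-1}\le N^{-1/2}/\epsilon_0$. Iterating gives $\E|z_0-\theta|\le CN^{-1/2}\Lambda_N$. The expected cost is at most $N+C\sum_k\epsilon_k^{-2}\le CN$.

\emph{Step 2: a fixed budget.} Abort the run and return $0$ if it is about to exceed $C_2N$ operations. For $C_2$ large, Markov's inequality shows that the error is at most $C_2N^{-1/2}\Lambda_N$ with unconditional probability at least $3/4$. Given a budget $B\ge1$, take $N=\lfloor B/C_2\rfloor$, and return $0$ if $N=0$. By \eqref{eq:scaling}, the error is at most $CB^{-1/2}\Lambda_B$ with probability at least $3/4$.

\emph{Step 3: all moments.} We intersect confidence intervals, as in \cite{DLLO}. For each $k\ge1$ with $4^k\le\Gamma$, run $2^k$ independent copies of Step~2 with budget $4^{-k}\Gamma$, and let $\hat\theta_k$ be their median. The total cost is at most $\Gamma$. For larger $k$ put $\hat\theta_k=0$.

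Let $I_k=[\hat\theta_k-w_k,\hat\theta_k+w_k]$, where $w_k=Ck2^k\Gamma^{-1/2}\Lambda_\Gamma$ and $C$ is large. By \eqref{eq:scaling} and Hoeffding's inequality, $\pr(\theta\notin I_k)\le e^{-2^k/8}$. If $4^k>\Gamma$, then $I_k\supset[-b,b]$. Return the midpoint $\hat\theta$ of $\bigcap_{j\ge k}I_j$ for the least $k$ at which this intersection is nonempty. For any $k$, if $\theta\in I_j$ for all $j\ge k$, then $\hat\theta\in I_k$. Hence $\pr(|\hat\theta-\theta|>2w_k)\le Ce^{-2^k/8}$. Summing over $k$ bounds every moment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\eta=\sigma/(20\sqrt\Gamma)$. Let $A>0$ and integers $D,L\ge1$ satisfy
\begin{equation}\label{eq:parameters}
A\le\min(\tau_0,\eta\sqrt D),\qquad 16^{rL}\eta\le A^r .
\end{equation}
Put $a_k=A4^{-k}$ and $h=a_L$. Then $\eta/h\le\eta/h^r\le4^{-L}$. For $\omega\in\{-1,1\}^L$ define
\[
\gamma(\omega)=\sum_{k=1}^L\omega_ka_k,\qquad \xi(\omega)=\eta\sum_{k=1}^L\frac{(-1)^k\omega_k}{a_k}.
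\]
The map $\gamma$ is injective, $|\gamma|\le A/3$ and $|\xi|\le4\eta/(3h)\le1/3$. We identify $\omega$ with $\gamma(\omega)$. Let $\pi_0$ be the uniform law on these $2^L$ points, and let $\pi_1=(1+\xi)\pi_0$.

The law $\pi_1$ biases each digit enough to move the mean by $\eta$, and the signs of these moves alternate. The next lemma shows that sequential sampling gains nothing from the number of digits.

\begin{lemma}\label{lem:kl}
Under $\pr_i$, $i=0,1$, let $\gamma_1,\dots,\gamma_D$ be i.i.d.\ from $\pi_i$. Suppose a procedure makes at most $\Gamma$ observations $\gamma_j+N(0,\sigma^2)$, choosing the indices $j$ sequentially. Then the total variation distance between the laws of its transcript under $\pr_0$ and $\pr_1$ is at most $1/4$.
\end{lemma}

\begin{proof}
Divide $\eta$, the $a_k$ and the observations by $\sigma$. This leaves $\xi$ unchanged, so we may take $\sigma=1$. Let $n_j$ be the final number of observations of $\gamma_j$, and let $S_j$ be the sum of their noises. Martingale increments are orthogonal, so $\E_0S_j^2=\E_0n_j$.

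Append to the transcript, for each $j$, the digits $\omega_k$ of $\gamma_j$ with $a_k\sqrt{n_j}\ge1$. This can only increase the distance. The likelihood of the enlarged transcript factorizes over $j$, up to factors that do not involve the $\gamma_j$. Its likelihood ratio is therefore $\prod_j(1+R_j)$, where $R_j$ is the posterior mean of $\xi(\gamma_j)$ under $\pr_0$. We have $\E_0R_j=0$ and $|R_j|\le1/3$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/3$, the divergence between the two transcript laws satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\sum_j\E_0R_j^2 .
\end{equation}

We claim that $|R_j|\le\eta(|S_j|+6\sqrt{n_j})$. Drop the index $j$. If $n=0$, then $R=0$, so let $n\ge1$. The revealed digits contribute at most $\frac43\eta\sqrt n$ to $|R|$. The hidden digits form a final segment $\mathcal H$ of $\{1,\dots,L\}$, with $\sum_{k\in\mathcal H}a_k\le\frac43n^{-1/2}$. Write $w=\sum_{k\in\mathcal H}\omega_ka_k$, and let $\zeta$ be the sum of the observations after subtracting the revealed part of $\gamma$ from each. Then $|\zeta|\le|S|+\frac43\sqrt n$, and the posterior of the hidden digits is proportional to $\exp(\zeta w-nw^2/2)$.

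Put $B=\zeta-nw$, so that $|B|\le|S|+\frac83\sqrt n$ for every value of the hidden digits. The posterior mean of $\omega_k$ given the other digits is
\[
\tanh\bigl(a_k(\zeta-n(w-\omega_ka_k))\bigr).
\]
This differs from $\tanh(a_kB)$ by at most $na_k^2$. The hidden digits therefore contribute to $R$ the posterior mean of
\[
\eta\sum_{k\in\mathcal H}(-1)^k\frac{\tanh(a_kB)}{a_k},
\]
up to an error of at most $\eta n\sum_{k\in\mathcal H}a_k\le\frac43\eta\sqrt n$. The numbers $\tanh(a_kB)/a_k$ have a common sign, are monotone in $k$, and are bounded by $|B|$. Their alternating sum is thus at most $|B|$ in absolute value. Adding the three contributions proves the claim.

By \eqref{eq:kl} and Minkowski's inequality, $\mathrm{KL}\le49\eta^2\sum_j\E_0n_j\le49/400$. Pinsker's inequality completes the proof.
\end{proof}

We now choose the law of the scenarios so that the $L$ digit biases all move the quantile in the same direction. Define
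\[
W_0(\gamma(\omega))=\sum_{k=1}^L(-1)^k\omega_ka_k .
\]
If two sign vectors first differ at $k$, their values of $\gamma$ differ by at least $4a_k/3$, and their values of $W_0$ differ by at most $8a_k/3$. Set $W_0=0$ outside $(-A,A)$ and interpolate linearly. The result is $2$-Lipschitz. Orthogonality of the digits gives $\int W_0\,d(\pi_1-\pi_0)=L\eta$.

Let $W$ be the convolution of $W_0$ with a fixed smooth probability density rescaled to $[-h,h]$. Then $W$ is supported in $[-2A,2A]$ and $|W-W_0|\le2h$. Using $|\xi|\le4\eta/(3h)$, we get
\begin{equation}\label{eq:W}
|W'|\le2,\qquad |W^{(i+1)}|\le C_ih^{-i}\quad(i\ge0),\qquad \int W\,d(\pi_1-\pi_0)\ge(L-3)\eta .
\end{equation}

Let $F_0$ be the distribution function of the uniform law on $[-\tau,1-\tau]$. In the \emph{test model}, a scenario has a known law and determines a triple $(J,V,U)$ with the following properties. The index $J$ is uniform on $\{1,\dots,D\}$. The variable $V\in[0,1]$ is independent of $J$, and $\pr(V=1)=\pr(V=0)=:p_0\in[\frac14,\frac12]$. Given $(J,V)$, the variable $U$ has a density bounded by $3/2$, and on $[-4\tau_0,4\tau_0]$ its distribution function is
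\begin{equation}\label{eq:U}
F_0(u)+\tfrac14\ind\{V=1\}\,W(-u)-\tfrac14\ind\{V=0\}\int W(y-u)\,\pi_0(dy).
\end{equation}
Formula \eqref{eq:U} itself defines a law on $[-\tau,1-\tau]$ with density in $[\frac12,\frac32]$. An inner sample is $U+V\gamma_J+N(0,\sigma^2)$. The unknown parameters $\gamma_1,\dots,\gamma_D$ lie in the support of $\pi_0$.

\begin{proposition}\label{prop:hard}
There is $L_0=L_0(r)$ with the following property. Suppose \eqref{eq:parameters} holds and $L\ge L_0$. Then for every procedure that takes at most $\Gamma$ inner samples in the test model, at scenarios of its choice, there are parameters for which Assumption~\ref{as:cdf} holds, $|\theta|\le\tau_0$, and
\[
\pr\bigl(|\hat\theta-\theta|\ge L\eta/60\bigr)\ge1/4 .
\]
\end{proposition}

\begin{proof}
Let $\hat\pi$ be the empirical law of the parameters and $\bar\gamma$ its mean. The loss $U+V\gamma_J$ has density at most $3/2$ everywhere, and at least $1/2$ on $[-3\tau_0,3\tau_0]$. On that interval, \eqref{eq:U} gives
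\begin{equation}\label{eq:F}
F(z)=\tau+z-\E[V]\,\bar\gamma+\frac{p_0}4T(z),\qquad T(z)=\int W(y-z)\,(\hat\pi-\pi_0)(dy).
\end{equation}

\emph{Typical parameters.} Draw the parameters as in Lemma~\ref{lem:kl}. Let $d_1$ be the $1$-Wasserstein distance, which equals the $L_1$ distance between distribution functions. Then $\E_id_1(\hat\pi,\pi_i)\le(2A/3)/(2\sqrt D)\le\eta/3$. So the event $E_i=\{d_1(\hat\pi,\pi_i)\le3\eta\}$ has $\pr_i$-probability at least $8/9$.

For a $1$-Lipschitz function $g$, flipping one digit shows that $|\int\omega_kg\,d\pi_0|\le a_k$. Hence $d_1(\pi_0,\pi_1)\le L\eta$. The mean of $\pi_1$ is $\eta\sum_k(-1)^k\in\{0,-\eta\}$. On either $E_0$ or $E_1$ we therefore have, by \eqref{eq:W},
\[
|\bar\gamma|\le4\eta,\qquad \|T^{(i)}\|_\infty\le CL\eta h^{-i}\quad(0\le i\le\lceil r\rceil).
\]

\emph{Regularity.} It follows that $|F(0)-\tau|\le CL\eta\le CL4^{-L}\tau_0$. So $|\theta|\le\tau_0$ when $L_0$ is large, and the interval in Assumption~\ref{as:cdf} lies in $[-2\tau_0,2\tau_0]$. With $k=\lceil r\rceil-1$,
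\[
|T^{(k)}(z)-T^{(k)}(z')|\le CL\eta h^{-k}\min(1,|z-z'|/h)\le CL4^{-L}|z-z'|^{r-k}.
\]
Together with \eqref{eq:F}, the density bounds and \eqref{eq:norm}, this verifies Assumption~\ref{as:cdf} for large $L_0$.

\emph{Separation.} On $E_0$ we have $|T(0)|\le6\eta$. Thus $|F(0)-\tau|\le5\eta$ and $\theta\ge-10\eta$. On $E_1$ we have $T(0)\ge(L-9)\eta$. Thus $F(0)-\tau\ge(L/16-5)\eta$ and $\theta\le-\frac23(L/16-5)\eta$. For large $L_0$ these two ranges are separated by a gap of length at least $L\eta/30$. Let $z_*$ be its midpoint.

\emph{Testing.} From an observation $y=\gamma_J+N(0,\sigma^2)$ we can produce an inner sample, by adding independent $N(0,\sigma^2(1-V^2))$ noise to $U+Vy$. So Lemma~\ref{lem:kl} gives $\pr_0(\hat\theta\le z_*)+\pr_1(\hat\theta>z_*)\ge3/4$. Consequently
\[
\sum_{i=0}^1\pr_i\bigl(E_i\cap\{|\hat\theta-\theta|\ge L\eta/60\}\bigr)\ge\tfrac34-\tfrac29>\tfrac12 ,
\]
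and some parameter vector in $E_0\cup E_1$ has the stated property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a standard fact. If a convex class $\delta$-shatters some points with levels $\rho$, then its restrictions to those points contain the cube of half-side $\delta$ centred at $\rho$. Indeed, for any vector $a$, the shattering function $g$ whose signs agree with $a$ has $\langle a,g-\rho\rangle\ge\delta\|a\|_1$. So no point of the cube can be strictly separated from the convex hull of the shattering functions.

Suppose first that $\Gamma\delta_\Gamma^{2r}\ge C_3$, for a large constant $C_3$. Put $\delta=\delta_\Gamma/2\le1$ and $D=\lfloor\Gamma\delta^2\rfloor\ge1$. Since $v(\delta)>\Gamma\delta^2$, there are $\delta$-shattered points $x_0,\dots,x_D$, with levels $\rho_j\in[-1,1]$. Take $A=\delta\min(\tau_0,\sigma/30)$ and
\begin{equation}\label{eq:L}
L=\Bigl\lfloor\frac{\log(A^r/\eta)}{r\log16}\Bigr\rfloor .
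\end{equation}
Then \eqref{eq:parameters} holds. Since $A^r/\eta$ is a constant multiple of $(\Gamma\delta_\Gamma^{2r})^{1/2}$, we have $L\ge\max(L_0,c\Lambda_\Gamma)$ when $C_3$ is large.

Let $V$ be uniform on $\{0,1\}$ and let $U$ have the law \eqref{eq:U}. Let the scenario be $(x_J,U-\rho_J)$ if $V=1$, and $(x_0,U-\rho_0)$ if $V=0$. For each parameter vector, some $g\in\G$ has $g(x_0)=\rho_0$ and $g(x_j)=\rho_j+\gamma_j$ for $j\ge1$. The corresponding loss is $U+V\gamma_J$. Proposition~\ref{prop:hard} gives $\Risk_\Gamma(\G^+)\ge L\eta/240\ge c\Gamma^{-1/2}\Lambda_\Gamma$.

If $\Gamma\delta_\Gamma^{2r}<C_3$, it suffices to prove the bound $c\Gamma^{-1/2}$. Fix $g\in\G$ and $x_0\in\mathcal X$, and use the scenario $(x_0,U-g(x_0))$. Give $U$ one of the two distribution functions
\begin{equation}\label{eq:floor}
F_0,\qquad F_0+c\Gamma^{-1/2}\beta ,
\end{equation}
where $\beta$ is smooth, supported in $[-\tau_0,\tau_0]$, and $\beta(0)=1$. For small $c$ both satisfy Assumption~\ref{as:cdf}, and their quantiles differ by at least $c\Gamma^{-1/2}/2$. The inner samples have the same conditional laws in both cases. The divergence between the laws of $\Gamma$ scenarios is at most $c^2\int(\beta')^2$. The two-point method finishes the proof.
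\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the rate is $O(\Gamma^{-1/2})$ exactly when $\Gamma\delta_\Gamma^{2r}$ is bounded. If $v(t)=O(t^{2-2r})$, then $\delta=C\Gamma^{-1/(2r)}$ satisfies $v(\delta)\le\Gamma\delta^2$ for large $C$. Conversely, if $\Gamma\delta_\Gamma^{2r}\le C$ for all $\Gamma$, take $\Gamma=\lceil2Ct^{-2r}\rceil$. Then $\delta_\Gamma<t$, so $v(t)\le\Gamma t^2=O(t^{2-2r})$. This proves (i).

By the cube property, $v(t)$ is at most the affine dimension of $\G$. If that dimension is at least $D$, the restrictions of $\G$ to some $D$ points form a convex set with nonempty interior. So $v(t)\ge D$ for small $t$, which proves (ii). The last assertion follows from Theorem~\ref{thm:upper} and \eqref{eq:donsker}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:examples}}

\emph{Upper bounds.} The functions that $t$-shatter a set are $2t$-separated in the supremum norm. So $v(t)\log2\le H(t/2,\F,\|\cdot\|_\infty)$. By \eqref{eq:entropies}, $\delta_\Gamma\le C\Gamma^{-s/(2s+d)}$ in case (a), and $\Gamma\delta_\Gamma^2\le C(\log\Gamma)^{d+1}$ in case (b). Theorem~\ref{thm:upper} gives all four upper bounds.

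\emph{A common construction.} Write $x=(x_1,x')$ and let $X'$ be uniform on $[0,1]^{d-1}$. Divide this cube into $D=\nu^{d-1}$ equal subcubes, and let $J(x')$ be the index of the subcube containing $x'$. Fix a smooth function from $[0,1]^{d-1}$ to $[0,1]$ that vanishes near the boundary and takes each of the values $0$ and $1$ on a set of volume exactly $1/4$. Let $V(x')$ consist of a rescaled copy of it in each subcube. Put
\[
G(x)=V(x')\,\gamma_{J(x')}.
\]
In both cases we take $A=\eta\sqrt D$ and define $L$ by \eqref{eq:L}. We shall have $A\to0$ and $L\to\infty$, so Proposition~\ref{prop:hard} applies for large $\Gamma$.

\emph{Case (a).} Let $U=X_1-\tau$ have the law \eqref{eq:U} given $X'$. Then $X$ has density in $[\frac12,\frac32]$, and $f(x)=x_1-\tau+G(x)$ realizes the test model. Take $\nu=\lfloor\Gamma^{1/(2s+d-1)}\rfloor$. The derivatives of $G$ of order $i$ are $O(A\nu^i)$. By interpolation, its $C^s$ and $H^s$ norms are $O(A\nu^s)=O(1)$, so $f\in\F$. Finally,
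\[
A^r/\eta\asymp\Gamma^{1/2-rs/(2s+d-1)} .
\]
The exponent is positive when $2(r-1)s<d-1$. In that case $L\asymp\log\Gamma$, which gives the lower bound.

\emph{Case (b), $r=1$.} On $\Real^d$, the squared kernel norm of $g$ is a constant multiple of $\int|\hat g(\zeta)|^2e^{\|\zeta\|^2/(4\vartheta)}d\zeta$. Restriction to the cube does not increase it. Fix a real Schwartz function $k$ with integral $1$ whose Fourier transform is supported in the unit ball, and put $k_B(x)=B^dk(Bx)$. Then $g*k_B$ has kernel norm at most $Ce^{CB^2}\|g\|_{L_2}$.

Apply this, with a large fixed $B$, to a smooth compactly supported extension of $4x_1-2$. We obtain a fixed function $f_0$ of finite kernel norm with $|f_0-(4x_1-2)|\le1$ and $3\le\partial_1f_0\le5$ on the cube. For each $x'$, the range of $f_0(\cdot,x')$ contains $[-1,1]$ and is contained in $[-3,3]$. Given $X'$, let $U=f_0(X)$ have the distribution function \eqref{eq:U} on $[-4\tau_0,4\tau_0]$. On each side, spread the remaining mass uniformly over the rest of the range. The conditional density of $U$ then lies in $[\tau_0/3,3/2]$, so the density of $X$ lies in $[\tau_0,8]$. The function $f_0+G$ realizes the test model.

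It remains to approximate $G$ within the class. Take $\nu=\lfloor(\log\Gamma)^{1/(3d)}\rfloor$ and $B=\nu^d$. Then $L\asymp\log D\asymp\log\log\Gamma$. Extend $G$ to a function supported in a fixed compact set, bounded by $A$ and $CA\nu$-Lipschitz. Put $\tilde G=G*k_B$. Uniformly in the parameters,
\[
\|\tilde G-G\|_\infty\le\frac{CA\nu}{B}=\frac{C\eta}{\sqrt D}=o(\eta),\qquad \|\nabla\tilde G\|_\infty\le CA\nu=o(1).
\]
The kernel norm of $\tilde G$ is at most $CA\exp(C(\log\Gamma)^{2/3})=o(1)$. So $f=f_0+\tilde G$ belongs to $\F$.

Replacing $G$ by $\tilde G$ moves the quantile by $o(\eta)$. The divergence between the two transcript laws is at most $\Gamma\|\tilde G-G\|_\infty^2/(2\sigma^2)=o(1)$. Given $X'$, the loss $f(X)$ is a function of $U$ that differs from $U$ by $o(1)$ and has derivative $1+o(1)$. Its density is therefore at most $2$ everywhere and at least $1/3$ on $[-3\tau_0,3\tau_0]$. So Assumption~\ref{as:cdf} holds with $r=1$ at the parameters given by Proposition~\ref{prop:hard}. At those parameters the error is at least $c\Gamma^{-1/2}\log\log\Gamma$ with probability at least $1/4-o(1)$.

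\emph{The lower bound $\Gamma^{-1/2}$.} Use $f=x_1-\tau$ in case (a) and $f=f_0$ in case (b). Construct the law of $X$ as above, with the two distribution functions \eqref{eq:floor} in place of \eqref{eq:U}. The two-point argument in the proof of Theorem~\ref{thm:lower} applies unchanged. \qed

\section{Background Knowledge}\label{app:background}

\paragraph{Entropy and shattering \cite{MV}.} There are absolute constants $C_*$ and $0<c_*\le1$ with the following property. Let $\mathcal A$ be a class bounded by $1$, let $Q$ be a probability measure, and let $0<u<1$. Every subset $\Sv$ of $\mathcal A$ that is $u$-separated in $L_2(Q)$ satisfies
\begin{equation}\label{eq:mv}
\log|\Sv|\le C_*\,v_{\mathcal A}(c_*u)\log(2/u).
\end{equation}

\paragraph{Donsker classes \cite[Theorem 1.1]{RV}.} A bounded class is uniform Donsker if its empirical process satisfies the central limit theorem uniformly over all laws of $X$. For such a class,
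\begin{equation}\label{eq:donsker}
v(t)=O(t^{-2})\qquad(t\to0).
\end{equation}

\paragraph{Entropy of smoothness classes \cite[Theorem 2.7.1]{VW}, \cite{BS}, \cite{Ku}.} For balls of functions on $[0,1]^d$ and $0<u<1/2$,
\begin{equation}\label{eq:entropies}
H(u,\F,\|\cdot\|_\infty)\le
\begin{cases}
Cu^{-d/s}&\text{in $C^s$, and in $H^s$ with $s>d/2$},\\
C\log^{d+1}(1/u)&\text{for the Gaussian kernel}.
\end{cases}
\end{equation}

\paragraph{The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}.} The empirical distribution function $F_N$ of $N$ independent samples from $F$ satisfies
\begin{equation}\label{eq:dkw}
\pr(\|F_N-F\|_\infty>t)\le2e^{-2Nt^2}\qquad(t>0).
\end{equation}

\end{document}
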